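\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\Large\textbf{Below the Operator Norm: Optimal Rates and Sample Thresholds\\ for Koopman Spectral Identifiability}}
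\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The spectrum of a finite Koopman realisation has been proposed as an identifiable fingerprint of a transformer. For $N$ observables, eigenvalue gap $\Delta$ and eigenvector condition number $\kappa$, Dhor and Chen prove that $M\gtrsim\kappa^2N/\Delta^2$ samples determine it to accuracy $\kappa\sqrt{N/M}$, and they ask whether the factor $\sqrt N$ is necessary. We show that in their setting $N$ can be replaced by $\log N$ in the eigenvalue bound, in the eigenvector bound \emph{and in the sample threshold}. The eigenvector bound also loses a factor of $\kappa$. At the new threshold the error in the fitted matrix can exceed the gap by a factor of order $\sqrt{N/\log N}$, so the proof cannot rest on the operator norm. It eliminates the spectrum one dyadic shell at a time and follows the resulting Schur complements as approximate martingales. Minimax lower bounds match both rates, jointly in $N$, $M$, $\kappa$, $\Delta$, the noise level and the confidence level. With Gaussian design and noise variance $\sigma_0^2$, the number of samples needed to identify all modes is of exact order $N+\kappa^2\sigma_0^2\log N/\Delta^2$. The optimal estimator is one least-squares-type fit with random complex weights. Ordinary least squares attains the new rates at the old threshold, but a bias of order $\sqrt N/(M\Delta)$ keeps it from attaining the new threshold.
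\end{abstract}

\section{Introduction}
\label{sec:intro}

A mechanistic explanation is useful only if a second analysis of the same model would find it again. Dhor and Chen \cite{dhor} make this requirement quantitative. They read a transformer layer as a controlled map $x\mapsto F(x,u)$, lift the state through a dictionary $\Psi=(\psi_1,\dots,\psi_N)^\top$, and study the matrix $A$ of the linear realisation
\[
\Psi(F(x,u))\;\approx\;A\,\Psi(x)+B\,u .
\]
The eigenvalues of $A$ do not depend on the basis of the dictionary. The main result of \cite{dhor}, Theorem~6.1, recovers them and their eigenvectors from $M$ samples by extended dynamic mode decomposition with control (EDMDc).

That theorem is optimal in $M$, but its error bar grows like $\sqrt N$, while the lower bound in \cite[Theorem~7.1]{dhor} does not depend on $N$. Its authors leave the true dependence open. The theorem also applies only once the error in the whole matrix is smaller than the smallest eigenvalue gap. This takes of order $N/\Delta^2$ samples, which for a realisation of bounded norm is at least of order $N^2$.

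We determine both the rate and the threshold. Table~\ref{tab:compare} gives the comparison in the parametrisation of \cite{dhor}. For a bounded realisation with the widest possible gap, $\Delta\asymp N^{-1/2}$, and the other constants fixed, the threshold falls from $N^2$ to $N\log N$.

\begin{table}[h]
\centering\small
\caption{Guarantees at fixed confidence, up to universal constants (Corollary~\ref{cor:source}). Here $\tau=L^2(1+\|A\|)/\eta_\Psi$, where $L$ is the sub-Gaussian constant and $\eta_\Psi$ bounds the dictionary Gramian from below.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Sample threshold & Eigenvalue error & Eigenvector error\\
\midrule
\cite[Theorem 6.1]{dhor} & $\kappa^2\tau^2N/\Delta^2$ & $\kappa\tau\sqrt{N/M}$ & $(\kappa^2\tau/\Delta)\sqrt{N/M}$\\[2pt]
This paper, unit weights & $\kappa^2\tau^2N/\Delta^2$ & $\kappa\tau\sqrt{\log N/M}$ & $(\kappa\tau/\Delta)\sqrt{\log N/M}$\\[2pt]
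This paper, circular weights & $\kappa^2\tau^2\log N/\Delta^2$ & $\kappa\tau\sqrt{\log N/M}$ & $(\kappa\tau/\Delta)\sqrt{\log N/M}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.6em,itemsep=2pt]
\item Our main result identifies all eigenvalues and eigenvectors at the rates of Table~\ref{tab:compare} (Theorem~\ref{thm:main}). It assumes neither Koopman invariance of the dictionary nor decorrelation of state and control.
\item We prove a version for one mode. Its eigenvalue error is free of $N$, and the other eigenvalues may be clustered or repeated (Theorem~\ref{thm:local}).
\item We show that no estimator improves the eigenvalue rate, the eigenvector rate or, at fixed confidence, the threshold (Theorem~\ref{thm:minimax}). The answer to the question of \cite{dhor} is therefore $\sqrt{\log N}$.
\item We show that unweighted EDMDc cannot reach the optimal threshold, even for a normal realisation on an exactly invariant dictionary (Proposition~\ref{prop:bias}).
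\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:problem} defines the estimators and states the assumptions. Section~\ref{sec:main} states and proves the upper bounds, and Section~\ref{sec:opt} the lower bounds. Section~\ref{sec:discussion} discusses limitations.

\section{Background and Related Work}
\label{sec:related}

Extended dynamic mode decomposition \cite{williams} and its controlled variant \cite{proctor} estimate a compression of the Koopman operator by least squares. Korda and Mezi\'c \cite{korda} prove asymptotic convergence, and Kostic et al.\ \cite{kostic} give spectral rates for kernel estimators of reversible dynamics. The closest result to ours is \cite[Theorem~6.1]{dhor}, which combines an operator-norm bound with the Bauer--Fike theorem \cite{bauer}. A gap-free variant \cite[Theorem~6.8]{dhor} has a lower threshold, at the price of an eigenvalue error of order $N^{3/2}M^{-1/2}$ and no eigenvector guarantee.

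Random perturbations are known to move eigenpairs less than their norm suggests. O'Rourke, Vu and Wang \cite{ovw} show this for low-rank matrices. Zhong \cite{zhong} bounds the error in the leading eigenvector of a Hermitian matrix through the sum of inverse squared gaps, for Hermitian noise with independent entries in the eigenbasis. Jirak and Wahl \cite{jirak} treat empirical covariance operators under a condition on a weighted sum of inverse gaps. Both kinds of sum appear in Theorem~\ref{thm:local}. Chen, Cheng and Fan \cite{ccf} and Cheng, Wei and Chen \cite{cwc} show that asymmetric noise with independent entries causes little eigenvalue bias. The latter paper resolves gaps far below the noise norm for symmetric incoherent matrices of low rank, with losses polynomial in the rank. Here the matrix may be non-normal and of full rank, and the entries of its estimation error are dependent.

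Bias reduction for smooth functionals in high dimension is an active subject \cite{koltchinskii,chang}. Bounds based on smoothness in operator norm do not reach our regime, because an eigenvalue is guaranteed to be a smooth function of the matrix only within distance of order $\Delta/\kappa$. The idea of cancelling the bias of an analytic function by complex randomisation goes back at least to Stefanski \cite{stefanski}, and our weights are an instance of it. The same mean-value property underlies analytic martingales \cite{dgt}.

The proof borrows three further ideas. Iterating Schur complements over geometric spectral scales is the method of Bach, Fr\"ohlich and Sigal \cite{bfs}. Following a resolvent through rank-one updates is the method of \cite{bss,sv}. Controlling a resolvent by a stopped martingale appears in \cite{vsw}. What we add is a family of Schur-complement bounds that controls its own martingale increments, with no loss in the dimension.

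\section{Problem Formulation}
\label{sec:problem}

Throughout, $N\ge2$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $C,c$ denote positive universal constants whose values may change. For a scalar $\xi$ and $j\in\{1,2\}$, let $\|\xi\|_{\psi_j}=\inf\{r>0:\E\exp(|\xi|^j/r^j)\le2\}$. For a vector, $\|X\|_{\psi_2}=\sup_{\|v\|=1}\|v^*X\|_{\psi_2}$. No centring is implied. Eigenvectors are normalised and compared in the metric $\dist(v,v')=\min_{|\zeta|=1}\|v-\zeta v'\|$.

\subsection{The Koopman realisation as a regression}

Let $q=N+p$ with $p\ge0$, and put $z=(\Psi(x)^\top,u^\top)^\top\in\C^q$ and $y=\Psi(F(x,u))\in\C^N$. With $G=\E[zz^*]$, the population realisation and its residual are
\begin{equation}
\label{eq:model}
[A\;\,B]=\E[yz^*]\,G^{-1},\qquad \varepsilon=y-[A\;\,B]z,\qquad\text{so that}\quad \E[\varepsilon z^*]=0 .
\end{equation}
Under the invariance and decorrelation hypotheses of \cite{dhor}, $A$ represents the control-averaged Koopman operator on the span of the dictionary \cite[Theorem~5.1]{dhor}. We use only \eqref{eq:model}. In particular, $\varepsilon$ may depend on $z$.

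\subsection{EDMDc with unit and circular weights}

\begin{definition}[Weighted EDMDc]
Given samples $(z_i,y_i)$ and weights $w_i\in\C$, $1\le i\le M$, set
\begin{equation}
\label{eq:est}
[\hat A\;\,\hat B]=\Bigl(\sum_{i}w_i\,y_iz_i^*\Bigr)\Bigl(\sum_{i}w_i\,z_iz_i^*\Bigr)^{-1}
\end{equation}
whenever the inverse exists. \emph{Unit weights}, $w_i=1$, give ordinary EDMDc. \emph{Circular weights} are $w_i=2e^{\mathrm{i}\phi_i}$, where the $\phi_i$ are independent of one another and of the data, with density $(1+\cos\phi)/2\pi$ on $[0,2\pi)$.
\end{definition}

Neither estimator has a tuning parameter. A circular weight has $\E w=1$ and $\E w^j=0$ for all $j\ge2$. Summing a geometric series gives
\begin{equation}
\label{eq:mvp}
\E\,\frac{w}{1+\gamma w}=1\qquad\text{for every }\gamma\in\C\text{ with }|\gamma|<\tfrac12 .
\end{equation}

\subsection{Assumptions}

\begin{assumption}[Sampling and tails]
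\label{ass:tails}
The pairs $(z_i,y_i)$ are independent copies of $(z,y)$. For some $\eta,\sigma>0$ and $K\ge1$, we have $G\succeq\eta I$, $\|G^{-1/2}z\|_{\psi_2}\le K$ and $\|\varepsilon\|_{\psi_2}\le\sigma$. We write $\tau=\sigma K/\sqrt\eta$.
\end{assumption}

\begin{assumption}[Conditioning]
\label{ass:cond}
$A=V\diag(\lambda_1,\dots,\lambda_N)V^{-1}$ with $\|V\|\,\|V^{-1}\|\le\kappa$. The normalised columns of $V$ are $v_1,\dots,v_N$.
\end{assumption}

\begin{assumption}[Spectral separation]
\label{ass:sep}
$|\lambda_j-\lambda_k|\ge\Delta>0$ whenever $j\neq k$.
\end{assumption}

\section{The Spectrum Is Identifiable Below the Operator Norm}
\label{sec:main}

\subsection{Statement}

\begin{theorem}[Optimal spectral identifiability]
\label{thm:main}
Suppose Assumptions~\ref{ass:tails}--\ref{ass:sep} hold, and let $\delta\in(0,1/2)$. Put
\[
\epsilon_M=\kappa\tau\sqrt{\frac{\log(N/\delta)}{M}}+\beta,
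\qquad
\beta=\begin{cases}
0&\text{for circular weights,}\\[2pt]
\dfrac{\kappa\tau}{M}\Bigl(K^2q+\dfrac{\kappa\tau\sqrt N}{\Delta}\Bigr)&\text{for unit weights.}
\end{cases}
\]
Assume $M\ge CK^4(q+\log(1/\delta))$ and $\epsilon_M\le c\Delta$. Then, with probability at least $1-\delta$, the matrix $\hat A$ is defined, its spectrum is simple, and its eigenpairs can be labelled so that
\begin{enumerate}[itemsep=2pt]
\item[(i)] \emph{(Eigenvalues.)} $\max_k|\hat\lambda_k-\lambda_k|\le C\epsilon_M$;
\item[(ii)] \emph{(Eigenvectors.)} $\max_k\dist(\hat v_k,v_k)\le C\epsilon_M/\Delta$.
\end{enumerate}
In particular, for circular weights it suffices that
\begin{equation}
\label{eq:threshold}
M\;\ge\;C\Bigl(K^4\bigl(N+p+\log(1/\delta)\bigr)+\frac{\kappa^2\tau^2}{\Delta^2}\log\frac N\delta\Bigr).
\end{equation}
\end{theorem}

In the parametrisation of \cite{dhor}, the second term of \eqref{eq:threshold} absorbs the first.

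\begin{corollary}[The theorem of Dhor and Chen with $\log N$ in place of $N$]
\label{cor:source}
Let the samples be i.i.d., with $\|\Psi(x)\|_{\psi_2},\|y\|_{\psi_2}\le L$ and $G_\Psi=\E[\Psi\Psi^*]\succeq\eta_\Psi I$. Let $A=\E[y\Psi^*]G_\Psi^{-1}$ satisfy Assumptions~\ref{ass:cond} and~\ref{ass:sep}, and put $\tau=L^2(1+\|A\|)/\eta_\Psi$. Compute \eqref{eq:est} with $z=\Psi(x)$. Suppose that $\delta\in(0,1/2)$ and
\[
M\ge\frac{C\kappa^2\tau^2}{\Delta^2}\times
\begin{cases}\log N+\log(1/\delta)&\text{for circular weights,}\\ N+\log(1/\delta)&\text{for unit weights.}\end{cases}
\]
Then, with probability at least $1-\delta$ and after relabelling,
\[
\max_k|\hat\lambda_k-\lambda_k|\le C\kappa\tau\sqrt{\frac{\log(N/\delta)}M},
\qquad
\max_k\dist(\hat v_k,v_k)\le\frac{C\kappa\tau}{\Delta}\sqrt{\frac{\log(N/\delta)}M}.
\]
\end{corollary}

\begin{remark}[Comparison of hypotheses]
The corollary covers the setting of \cite[Theorem~6.1]{dhor}. There the controls are centred and uncorrelated with $\Psi(x)$, so the realisation equals $\E[y\Psi^*]G_\Psi^{-1}$ and the controls may be left out of the fit. Independence of the samples and the tail bound on $y$ are both used in \cite[Lemma~6.3]{dhor}; the tail bound follows from the invariance of the state law assumed there. If the controls are kept in the fit, Theorem~\ref{thm:main} applies as it stands. A dependence on $p$ is then unavoidable, since \eqref{eq:est} is undefined for $M<N+p$.
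\end{remark}

Both results follow from a statement about one mode. For a simple eigenvalue $\lambda_k$, define
\[
\Delta_k=\min_{j\ne k}|\lambda_j-\lambda_k|,\qquad
\Gamma_{k,r}=\sum_{j\ne k}|\lambda_j-\lambda_k|^{-r}\quad(r=1,2).
\]

\begin{theorem}[Dimension-free identifiability of one mode]
\label{thm:local}
There are universal constants $C_0,c_0>0$ with the following property. Suppose Assumptions~\ref{ass:tails} and~\ref{ass:cond} hold, $\lambda_k$ is simple, and $t\ge1$. Let $\beta_k=0$ for circular weights and $\beta_k=\kappa\tau(K^2q+\kappa\tau\Gamma_{k,1})/M$ for unit weights. Assume
\begin{equation}
\label{eq:localcond}
M\ge C_0K^4(q+t)
\qquad\text{and}\qquad
\rho_k\coloneqq\frac{\kappa\tau}{\sqrt M}\Bigl(\sqrt{\Gamma_{k,2}}+\frac{\sqrt t}{\Delta_k}\Bigr)+\frac{\beta_k}{\Delta_k}\le c_0 .
\end{equation}
Then, with probability at least $1-6e^{-t}$, the matrix $\hat A$ is defined and has an eigenpair $(\hat\lambda,\hat v)$ with
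\[
|\hat\lambda-\lambda_k|\le C\bigl(\kappa\tau\sqrt{t/M}+\beta_k\bigr),\qquad \dist(\hat v,v_k)\le C\rho_k .
\]
\end{theorem}

\subsection{Proof strategy}
\label{sec:strategy}

Group the eigenvalues into dyadic shells around $\lambda_k$. The proof of Theorem~\ref{thm:local} has three steps.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \emph{Elimination.} Eliminating the outer shells leaves an effective perturbation on the inner coordinates. If each effective perturbation is small relative to the radius of its own shell, then all the elimination maps are bounded and the eigenpair is stable.
\item \emph{One sample.} While these maps are bounded, one more sample changes each effective perturbation by a sub-exponential increment of small mean.
\item \emph{Stopping.} The effective perturbation on $n$ coordinates therefore has size about $\sqrt{n/M}$, however large $N$ is. This is the hypothesis of the first step, and a stopping time removes the circularity.
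\end{enumerate}

\paragraph{Coordinates.}
Relabel so that $k=1$ and $|\lambda_j-\lambda_1|$ is nondecreasing in $j$. Put $\Lambda=\diag(\lambda_j-\lambda_1)$ and $\Gamma_r=\Gamma_{1,r}$. Multiply the first column of $V$ by $\|V\|/\|Ve_1\|\ge1$. This does not increase $\|V^{-1}\|$, and it at most doubles $\|VV^*\|$. After multiplying $V$ by a scalar, we may therefore assume
\begin{equation}
\label{eq:V}
\|V\|=\sqrt\eta,\qquad\|V^{-1}\|\le\sqrt2\,\kappa/\sqrt\eta,\qquad\|V\|\le\sqrt2\,\|Ve_1\| .
\end{equation}
Let $\iota:\C^N\to\C^q$ be the inclusion of the first $N$ coordinates, and set
\[
g_i=G^{-1/2}z_i,\quad f_i=V^{-1}\varepsilon_i,\quad Q=G^{-1/2}\iota V,\quad
\sigma_1=\frac{\sqrt2\,\kappa\sigma}{\sqrt\eta},\quad s=\frac{\sigma_1K}{\sqrt M}=\frac{\sqrt2\,\kappa\tau}{\sqrt M}.
\]
Then $\|Q\|\le1$, $\E[g_ig_i^*]=I$, $\E[f_ig_i^*]=0$, $\|g_i\|_{\psi_2}\le K$ and $\|f_i\|_{\psi_2}\le\sigma_1$. For $0\le n\le M$, define
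\begin{equation}
\label{eq:process}
S_n=\frac1M\sum_{i\le n}w_if_ig_i^*,\qquad
H_n=I+\frac1M\sum_{i\le n}(w_ig_ig_i^*-I),\qquad E_n=S_nH_n^{-1}Q .
\end{equation}
We have $E_0=0$. If $H_M$ is invertible, then \eqref{eq:model} and \eqref{eq:est} give
\begin{equation}
\label{eq:similar}
V^{-1}(\hat A-\lambda_1I)V=\Lambda+E_M .
\end{equation}

\paragraph{Shells.}
Partition $\{2,\dots,N\}$ according to the interval $[2^i\Delta_1,2^{i+1}\Delta_1)$ that contains $|\Lambda_{jj}|$. Let $I_1,\dots,I_m$ be the nonempty classes in increasing order, and let $d_\ell$ be the left endpoint of the interval of $I_\ell$. Thus $d_1=\Delta_1$ and $d_{\ell+1}\ge2d_\ell$. Put $n_\ell=1+|I_1|+\dots+|I_\ell|$ for $0\le\ell\le m$. For $r=1,2$,
\begin{equation}
\label{eq:shellsum}
\sum_{\ell=1}^m d_\ell^{-r}\le2d_1^{-r},\qquad
\sum_{\ell=1}^m n_\ell\,d_\ell^{-r}\le2\sum_{j=1}^m|I_j|\sum_{\ell\ge j}d_\ell^{-r}\le4\sum_{j=1}^m|I_j|\,d_j^{-r}\le16\,\Gamma_r .
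\end{equation}

\subsection{Step 1: eliminating the shells}

This step is deterministic. Let $E\in\C^{N\times N}$ and $X=\Lambda+E$. At level $\ell$, call the first $n_\ell$ coordinates \emph{inner} and the others \emph{outer}, and let $P_\ell:\C^{n_\ell}\to\C^N$ be the inclusion. Say that $E$ is \emph{admissible at level $\ell$} if the outer principal block of $X$ is invertible. In that case let $R_\ell\in\C^{N\times N}$ be the inverse of that block, padded with zeros, and define
\begin{gather*}
J_\ell=(I-R_\ell X)P_\ell,\qquad W_\ell=P_\ell^*(I-XR_\ell),\\
\Sigma_\ell=P_\ell^*(X-XR_\ell X)P_\ell,\qquad T_\ell(E)=\Sigma_\ell-P_\ell^*\Lambda P_\ell .
\end{gather*}
Here $\Sigma_\ell$ is the Schur complement and $T_\ell$ is the effective perturbation. Note that $T_\ell(0)=0$. Every $E$ is admissible at level $m$, where $R_m=0$ and $J_m=W_m=I$. Block multiplication gives
\begin{equation}
\label{eq:basic}
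XJ_\ell=P_\ell\Sigma_\ell,\qquad W_\ell X=\Sigma_\ell P_\ell^*,\qquad P_\ell^*J_\ell=W_\ell P_\ell=I .
\end{equation}

\begin{lemma}[Update formulas]
\label{lem:update}
Fix a level and omit it from the notation. Let $E$ be admissible and $E'=E+Y$. Then $E'$ is admissible if and only if $I+RY$ is invertible. In that case, with primes referring to $E'$,
\[
T'-T=WYJ',\qquad J'=(I+RY)^{-1}J,\qquad W'-W=-W'YR .
\]
In particular, if $Y=\zeta ab^*$ and $1+\zeta b^*Ra\ne0$, then $T'-T=\dfrac{\zeta}{1+\zeta b^*Ra}\,Wab^*J$.
\end{lemma}

\begin{proof}
The ratio of the determinants of the two outer blocks is $\det(I+RY)$, which proves the first claim. By \eqref{eq:basic}, $WYJ'=WX'J'-WXJ'=\Sigma'-\Sigma$. Next, $RX'J'=RXJ=0$ because $RP=0$. The columns of $J'-J$ are supported on the outer coordinates, where $RX$ acts as the identity. Hence $RYJ'=-RX(J'-J)=J-J'$. The formula for $W'$ follows by transposition, and the last formula from the Sherman--Morrison identity.
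\end{proof}

Let $\theta=(\theta_0,\dots,\theta_m)$ be positive and nondecreasing. Call $E$ \emph{$\theta$-controlled} if, for every $\ell$, it is admissible at level $\ell$ and $\|T_\ell(E)\|\le\theta_\ell$. Put
\[
\omega=\omega(\theta)=\Bigl(\sum_{\ell=1}^m\theta_\ell^2/d_\ell^2\Bigr)^{1/2}.
\]

\begin{lemma}[The elimination maps are bounded]
\label{lem:shell}
Let $E$ be $\theta$-controlled with $\omega\le1/4$. There are matrices $Z_j\in\C^{n_j\times n_j}$ with $\|Z_j\|\le2/d_j$ such that, for all $\ell$,
\[
\|J_\ell\|^2,\ \|W_\ell\|^2\le1+5\omega^2\le2,\qquad
R_\ell=\sum_{j>\ell}J_jZ_jW_j,\qquad\|R_\ell\|\le8/d_1 .
\]
\end{lemma}

\begin{proof}
For $j\ge1$, the principal block of $\Sigma_j$ on $I_j$ has least singular value at least $d_j-\theta_j\ge d_j/2$. Let $Z_j$ be its inverse, padded with zeros. The block inversion formula, applied to the outer block at level $j-1$, reads
\[
R_{j-1}=R_j+J_jZ_jW_j .
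\]
This gives the expansion of $R_\ell$. Let $P:\C^{n_{j-1}}\to\C^{n_j}$ be the inclusion. Since $W_jXP_j=\Sigma_j$ and $\Lambda$ is diagonal,
\[
J_{j-1}=J_j(P-Z_j\Sigma_jP)=J_j(P-Z_jT_jP).
\]
The ranges of $P$ and $Z_j$ are orthogonal, so $\|P-Z_jT_jP\|^2\le1+4\theta_j^2/d_j^2$. Multiplying over $j>\ell$ gives $\|J_\ell\|^2\le\exp(4\omega^2)\le1+5\omega^2$. The bound for $W_\ell$ follows by transposition. Finally, $\|R_\ell\|\le\sum_j4/d_j\le8/d_1$.
\end{proof}

The orthogonality in this proof is the reason that the shells contribute through a sum of squares.

\begin{lemma}[Stability of the eigenpair]
\label{lem:eigenpair}
Let $E$ be $\theta$-controlled with $\omega\le1/64$. Then $\Lambda+E$ has an eigenvalue of modulus at most $2\theta_0$, with an eigenvector $e_1+r$ such that $\|r\|\le3\omega$.
\end{lemma}

\begin{proof}
Write $J_0=e_1+r_0$ and $W_0=e_1^*+l_0^*$, with $r_0,l_0\perp e_1$. Lemma~\ref{lem:shell} gives $\|r_0\|^2,\|l_0\|^2\le5\omega^2$. Let $|\zeta|\le2\theta_0$. Since $\theta_0\le\theta_1\le d_1/64$, we have $\|\zeta R_0\|\le1/4$. Apply Lemma~\ref{lem:update} with $Y=-\zeta I$, using $R_0e_1=0$ and $e_1^*R_0=0$:
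\[
\varphi(\zeta)\coloneqq T_0(E-\zeta I)=T_0(E)-\zeta-\zeta\,l_0^*(I-\zeta R_0)^{-1}r_0 .
\]
This scalar function is holomorphic near the closed disc. On its boundary,
\[
|\varphi(\zeta)+\zeta|\le\theta_0+2\theta_0\cdot\tfrac43\cdot5\omega^2<|\zeta| .
\]
By Rouch\'e's theorem, $\varphi$ has a zero $\zeta_0$ in the disc. Since $\Lambda_{11}=0$, \eqref{eq:basic} shows that $\Lambda+E-\zeta_0I$ annihilates
\[
(I-\zeta_0R_0)^{-1}J_0=e_1+(I-\zeta_0R_0)^{-1}r_0 .
\]
The last term has norm at most $\frac43\sqrt5\,\omega\le3\omega$.
\end{proof}

\subsection{Step 2: the effect of one sample}

We use two standard facts \cite[\S2.7]{vershynin}. First, $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$, with no independence required. Second, a real $\xi$ with $\|\xi\|_{\psi_1}\le\alpha$ satisfies $\E e^{\mu(\xi-\E\xi)}\le e^{C\mu^2\alpha^2}$ for $|\mu|\le c/\alpha$.

\begin{lemma}[Concentration]
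\label{lem:conc}
\begin{enumerate}[itemsep=2pt]
\item[(a)] If $X\in\C^n$ and $\|X\|_{\psi_2}\le\alpha$, then $\Prob\{\|X\|^2>C\alpha^2(n+t)\}\le e^{-n-t}$ for all $t\ge0$.
\item[(b)] Let $D_1,\dots,D_M$ be random matrices of a common size, with at most $n$ rows and $n$ columns, adapted to a filtration $(\cF_i)$. Suppose that $\E[\exp(|v^*D_iv'|/\alpha)\mid\cF_{i-1}]\le2$ for all unit vectors $v,v'$. If $t\ge0$ and $n+t\le M$, then with probability at least $1-e^{-n-t}$,
\[
\max_{j\le M}\Bigl\|\frac1M\sum_{i\le j}\bigl(D_i-\E[D_i\mid\cF_{i-1}]\bigr)\Bigr\|\le C\alpha\sqrt{\frac{n+t}M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The unit sphere of $\C^n$ has a $\frac14$-net with at most $9^{2n}$ points. The norm of a vector or matrix is at most twice the maximum, over such nets, of the real part of the associated linear or bilinear form. Part (a) now follows from a union bound. For (b), fix $v,v'$ and let $\xi_i$ be the conditionally centred variable $\re v^*D_iv'$. With $\mu=c\alpha^{-1}\sqrt{(n+t)/M}$, the process $\exp(\mu\sum_{i\le j}\xi_i-Cj\mu^2\alpha^2)$ is a supermartingale. Its maximal inequality shows that, for a large enough universal $C'$,
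\[
\Prob\Bigl\{\max_j\sum_{i\le j}\xi_i>C'\alpha\sqrt{M(n+t)}\Bigr\}\le e^{-10(n+t)} .
\]
Take a union bound over at most $9^{4n}\le e^{9n}$ pairs.
\end{proof}

Call a pair $(S,H)$ \emph{good} if
\[
\|H-I\|\le\tfrac14,\qquad\|S\|\le\frac{\sigma_1}{2K},\qquad E=SH^{-1}Q\ \text{ is $\theta$-controlled}.
\]

\begin{lemma}[One step]
\label{lem:step}
Assume $M\ge64$, $\theta_0\ge s$ and $\omega(\theta)\le1/64$. Fix a good pair $(S,H)$. Let $(w,f,g)$ be distributed as $(w_1,f_1,g_1)$, and put
\[
S'=S+\frac{wfg^*}{M},\qquad H'=H+\frac{wgg^*-I}M .
\]
There are a random variable $\chi\ge0$, random matrices $D_\ell\in\C^{n_\ell\times n_\ell}$ and deterministic matrices $B_\ell$, for $0\le\ell\le m$, with the following properties. The constants do not depend on $\theta$.
\begin{enumerate}[itemsep=2pt]
\item[(a)] If $\chi\le1/4$, then $H'$ is invertible, $E'=S'H'^{-1}Q$ is admissible at every level, and
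\[
T_\ell(E')-T_\ell(E)=\frac1M\bigl(D_\ell-\E D_\ell+B_\ell\bigr).
\]
\item[(b)] $\|v^*D_\ell v'\|_{\psi_1}\le32\,\sigma_1K$ for all unit vectors $v,v'$.
\item[(c)] For every $t'\ge0$, with probability at least $1-3e^{-t'}$,
\[
\chi\le\frac CM\Bigl(K^2(q+t')+\sigma_1K\bigl(\Gamma_1+t'/d_1\bigr)\Bigr).
\]
\item[(d)] $\|B_\ell\|\le C(s+\beta_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We split the update into a deterministic part and a part of rank one.

\emph{The deterministic part.} Put $H^\circ=H-I/M$, $U=S(H^\circ)^{-1}$ and $E^\circ=UQ$. The inverses of $H$ and $H^\circ$ have norm at most $2$. Hence $\|U\|\le\sigma_1/K\le s\sqrt M$, and
\[
E^\circ-E=\frac1M\,UH^{-1}Q,\qquad\|E^\circ-E\|\le\frac{2s}{\sqrt M}.
\]
Since $s\le\theta_1\le d_1/64$, Lemma~\ref{lem:shell} gives $\|R_\ell\|\,\|E^\circ-E\|\le1/(4\sqrt M)$. By Lemma~\ref{lem:update}, $E^\circ$ is admissible at every level, and $\|T_\ell(E^\circ)-T_\ell(E)\|\le8s/\sqrt M\le\theta_\ell$. Thus $E^\circ$ is $2\theta$-controlled, and Lemma~\ref{lem:shell} applies to it. Mark the objects attached to $E^\circ$ by a circle. Lemma~\ref{lem:update} also gives
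\begin{equation}
\label{eq:detpart}
T_\ell(E^\circ)-T_\ell(E)=\frac1M\,W_\ell UH^{-1}QJ_\ell^\circ,\qquad\|W_\ell^\circ-W_\ell\|\le\frac1{\sqrt M}.
\end{equation}

\emph{The part of rank one.} Define
\[
a=f-Ug,\qquad b^*=g^*(H^\circ)^{-1}Q,\qquad\gamma=\frac{g^*(H^\circ)^{-1}g}M,\qquad\gamma_\ell=\gamma+\frac{b^*R_\ell^\circ a}M .
\]
Then
\begin{equation}
\label{eq:ab}
\|a\|_{\psi_2}\le2\sigma_1,\qquad\|b\|_{\psi_2}\le2K,\qquad\E[ab^*]=-U(H^\circ)^{-1}Q .
\end{equation}
By the expansion of $R_\ell^\circ$ in Lemma~\ref{lem:shell}, $|\gamma|$ and all the $|\gamma_\ell|$ are at most
\[
\chi\coloneqq\frac2M\Bigl(\|g\|^2+\sum_{j=1}^m\frac{\|(J_j^\circ)^*b\|\,\|W_j^\circ a\|}{d_j}\Bigr).
\]
None of these quantities involves $w$. Put
\[
h_\ell=\begin{cases}w/(1+w\gamma_\ell)&\text{if }\chi\le1/4,\\ w&\text{otherwise,}\end{cases}
\qquad D_\ell=h_\ell\,W_\ell^\circ ab^*J_\ell^\circ,\qquad
B_\ell=W_\ell UH^{-1}QJ_\ell^\circ+\E D_\ell .
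\]

\emph{Proof of (a).} Suppose $\chi\le1/4$, so that $|w\gamma|,|w\gamma_\ell|\le1/2$. Then $H'=H^\circ+wgg^*/M$ is invertible, and $g^*H'^{-1}=g^*(H^\circ)^{-1}/(1+w\gamma)$. Since $S'-UH'=wag^*/M$, we obtain
\[
E'-E^\circ=(S'-UH')H'^{-1}Q=\zeta\,ab^*,\qquad\zeta=\frac{w}{M(1+w\gamma)} .
\]
Moreover $1+\zeta b^*R_\ell^\circ a=(1+w\gamma_\ell)/(1+w\gamma)\ne0$. By Lemma~\ref{lem:update}, $E'$ is admissible and $T_\ell(E')-T_\ell(E^\circ)=D_\ell/M$. Adding \eqref{eq:detpart} proves (a).

\emph{Proof of (b).} Combine $|h_\ell|\le4$ and $\|W_\ell^\circ\|\,\|J_\ell^\circ\|\le2$ with \eqref{eq:ab}.

\emph{Proof of (c).} Apply Lemma~\ref{lem:conc}(a) to $g\in\C^q$ and to the vectors $(J_j^\circ)^*b,\,W_j^\circ a\in\C^{n_j}$. The $n_j$ are distinct positive integers, so the failure probabilities sum to at most $3e^{-t'}$. Outside the failure event,
\[
\chi\le\frac CM\Bigl(K^2(q+t')+\sigma_1K\sum_{j=1}^m\frac{n_j+t'}{d_j}\Bigr),
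\]
and \eqref{eq:shellsum} gives (c).

\emph{Proof of (d).} By \eqref{eq:ab},
\[
B_\ell=\bigl[W_\ell UH^{-1}-W_\ell^\circ U(H^\circ)^{-1}\bigr]QJ_\ell^\circ+\E\bigl[(h_\ell-1)\,W_\ell^\circ ab^*J_\ell^\circ\bigr].
\]
The first term has norm at most $5s$, by \eqref{eq:detpart}, $\|U\|\le s\sqrt M$ and $\|H^{-1}-(H^\circ)^{-1}\|\le4/M$. For circular weights, \eqref{eq:mvp} gives $\E[h_\ell\mid f,g]=1$ in both cases of the definition of $h_\ell$, so the second term vanishes. For unit weights, $|h_\ell-1|\le\frac43\chi$. Test the second term against unit vectors and apply H\"older's inequality with exponents $2,4,4$. This bounds its norm by $C\sigma_1K(\E\chi^2)^{1/2}$. Integrating (c), and using $1/d_1\le\Gamma_1$, shows that this is at most $C\sigma_1K(K^2q+\sigma_1K\Gamma_1)/M\le C\beta_1$.
\end{proof}

\subsection{Step 3: a stopping argument}

\begin{lemma}[The estimation error is controlled at every scale]
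\label{lem:stop}
There is a universal $C_*\ge1$ such that the following holds for
\[
\theta_\ell=C_*\bigl(s\sqrt{n_\ell+t}+\beta_1\bigr),\qquad0\le\ell\le m .
\]
Assume \eqref{eq:localcond} with $C_0$ large enough and $c_0$ small enough. Then $\omega(\theta)\le C\rho_1\le1/64$, and $(S_M,H_M)$ is good with probability at least $1-6e^{-t}$.
\end{lemma}

\begin{proof}
The value of $C_*$, fixed below, depends only on the constants in Lemmas~\ref{lem:conc} and~\ref{lem:step}. By \eqref{eq:shellsum},
\[
\omega^2\le2C_*^2\Bigl(16s^2\Gamma_2+\frac{2(s^2t+\beta_1^2)}{d_1^2}\Bigr)\le CC_*^2\rho_1^2 .
\]
Choosing $c_0$ after $C_*$ makes $\omega\le1/64$. With $C_0\ge64$, the hypotheses of Lemma~\ref{lem:step} hold.

Let $\cF_n$ be generated by the first $n$ samples and weights. Let $\nu$ be the first $n\le M$ for which $(S_n,H_n)$ is not good, with $\nu=\infty$ if there is none. The pair $(S_0,H_0)=(0,I)$ is good, and $\{i\le\nu\}\in\cF_{i-1}$. On $\{i\le\nu\}$, let $\chi_i,D_{i,\ell},B_{i,\ell}$ be the objects of Lemma~\ref{lem:step} for the pair $(S_{i-1},H_{i-1})$ and the $i$th sample. On $\{i>\nu\}$, set them to zero. Consider three events.

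\emph{The Gramians.} Apply Lemma~\ref{lem:conc}(b) to $w_ig_ig_i^*$ and $w_if_ig_i^*$, whose means are $I$ and $0$. With probability at least $1-2e^{-t}$, for all $n\le M$,
\[
\|H_n-I\|\le CK^2\sqrt{\frac{q+t}M}\le\frac14,\qquad
\|S_n\|\le C\sigma_1K\sqrt{\frac{q+t}M}\le\frac{\sigma_1}{2K}.
\]

\emph{The denominators.} Apply Lemma~\ref{lem:step}(c) conditionally on $\cF_{i-1}$, with $t'=t+\log M$. Note that $\Gamma_1\le\sqrt{N\Gamma_2}$, that $N,t\le M$, and that $\log M\le\sqrt M$. With probability at least $1-3e^{-t}$, for all $i\le M$,
\[
\chi_i\le C\Bigl(\frac{K^2(q+t)}M+\frac{K^2}{\sqrt M}+s\sqrt{\Gamma_2}+\frac{2s\sqrt t}{d_1}\Bigr)\le C\bigl(C_0^{-1/2}+c_0\bigr)\le\frac14 .
\]

\emph{The martingales.} Apply Lemma~\ref{lem:conc}(b) at each level, using Lemma~\ref{lem:step}(b). The failure probabilities sum to at most $\sum_\ell e^{-n_\ell-t}\le e^{-t}$. Outside the failure event, for all $\ell$ and all $n\le M$,
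\[
\Bigl\|\frac1M\sum_{i\le n}\bigl(D_{i,\ell}-\E[D_{i,\ell}\mid\cF_{i-1}]\bigr)\Bigr\|\le Cs\sqrt{n_\ell+t}.
\]

Suppose all three events occur, and let $n=\min(\nu,M)$. Lemma~\ref{lem:step}(a) applies to each of the first $n$ steps. Hence $E_n$ is admissible at every level. Summing the increments from $T_\ell(E_0)=0$ and using Lemma~\ref{lem:step}(d),
\[
\|T_\ell(E_n)\|\le Cs\sqrt{n_\ell+t}+C(s+\beta_1).
\]
These constants do not depend on $\theta$, so we can fix $C_*$ such that the right side is at most $\theta_\ell$. Together with the first event, this shows that $(S_n,H_n)$ is good. Therefore $n\ne\nu$, and so $n=M$.
\end{proof}

\subsection{Proofs of the identifiability theorems}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
On the event of Lemma~\ref{lem:stop}, $H_M$ is invertible and $E_M$ is $\theta$-controlled. By Lemma~\ref{lem:eigenpair} and \eqref{eq:similar}, $\hat A$ has an eigenvalue $\hat\lambda$ with
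\[
|\hat\lambda-\lambda_1|\le2\theta_0=2C_*\bigl(s\sqrt{1+t}+\beta_1\bigr).
\]
It has an eigenvector $V(e_1+r)$ with $\|r\|\le3\omega$. By \eqref{eq:V}, $\|Vr\|\le3\sqrt2\,\omega\|Ve_1\|$. After normalising, $\dist(\hat v,v_1)\le2\|Vr\|/\|Ve_1\|\le9\omega\le C\rho_1$.
\end{proof}

To pass to the whole spectrum, we use the fact that separated points in the plane must spread out.

\begin{lemma}[Packing]
\label{lem:packing}
Under Assumption~\ref{ass:sep}, for every $k$,
\[
\Gamma_{k,2}\le\frac{9\log N}{\Delta^2},\qquad\Gamma_{k,1}\le\frac{6\sqrt N}\Delta,\qquad\Delta\sqrt N\le6\|A\| .
\]
\end{lemma}

\begin{proof}
Let $0=r_1<r_2\le\dots\le r_N$ be the distances from $\lambda_k$ to the eigenvalues. For $j\ge2$, the open discs of radius $\Delta/2$ around the nearest $j$ eigenvalues are disjoint. They lie in a disc of radius $r_j+\Delta/2\le3r_j/2$. Comparing areas gives $r_j\ge\Delta\sqrt j/3$. The first two claims follow by summation, and the third from $r_N\le2\|A\|$.
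\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=\log(6N/\delta)$. Then $t\le C\log(N/\delta)$ and $q+t\le C(q+\log(1/\delta))$. Lemma~\ref{lem:packing} gives $\beta_k\le6\beta$ and $\rho_k\le C\epsilon_M/\Delta$, so \eqref{eq:localcond} holds for every $k$. By a union bound, the conclusion of Theorem~\ref{thm:local} holds for all $k$ with probability at least $1-\delta$. If $c$ is small enough, the $k$th eigenvalue it supplies is within $C\epsilon_M<\Delta/2$ of $\lambda_k$. These $N$ eigenvalues are therefore distinct, and they exhaust the spectrum of $\hat A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Assumption~\ref{ass:tails} holds with $p=0$, $\eta=\eta_\Psi$, $K=L/\sqrt{\eta_\Psi}$ and $\sigma=L(1+\|A\|)$. Here $K\ge1$ by Jensen's inequality, and $\tau=K^2(1+\|A\|)$ is as stated. Lemma~\ref{lem:packing} gives $K^2\sqrt N\le6\tau/\Delta$. Hence
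\[
K^4\bigl(N+\log(1/\delta)\bigr)\le\frac{C\tau^2}{\Delta^2}\log\frac N\delta ,
\]
and Theorem~\ref{thm:main} proves the claim for circular weights. For unit weights, the same packing bound gives $\beta\le7\kappa^2\tau^2\sqrt N/(M\Delta)$. This is at most $\kappa\tau/\sqrt M$ once $M\ge49\kappa^2\tau^2N/\Delta^2$, and Theorem~\ref{thm:main} applies again.
\end{proof}

\section{Optimality of the Rates and of the Threshold}
\label{sec:opt}

For a proposed list of $N$ eigenvalues or $N$ unit vectors, write
\[
d_{\mathrm{val}}=\min_\pi\max_k|\hat\lambda_k-\lambda_{\pi(k)}|,\qquad
d_{\mathrm{vec}}=\min_\pi\max_k\dist(\hat v_k,v_{\pi(k)}),
\]
where $\pi$ ranges over permutations. Both distances satisfy the triangle inequality.

\subsection{Matching minimax lower bounds}

We use the Gaussian observation model of \cite[\S7.1]{dhor}, with standard Gaussian design and no control:
\begin{equation}
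\label{eq:gauss}
y_i=Az_i+\varepsilon_i,\qquad z_i\sim\mathcal N(0,I_N),\qquad\varepsilon_i\sim\mathcal N(0,\sigma_0^2I_N),
\end{equation}
where the $z_i$ and $\varepsilon_i$ are all independent. Assumption~\ref{ass:tails} holds with $K\asymp1$ and $\tau\asymp\sigma_0$. Let $\mathcal A(\Delta,\kappa)$ be the class of real matrices that satisfy Assumptions~\ref{ass:cond} and~\ref{ass:sep}.

\begin{theorem}[Minimax optimality]
\label{thm:minimax}
Let $N\ge3$, $\kappa\ge4$ and $\delta\in(0,1/4]$, and put
\[
\epsilon^*=\min\Bigl\{\Delta,\ \kappa\sigma_0\sqrt{\log(N/\delta)/M}\Bigr\}.
\]
Every estimator in the model \eqref{eq:gauss}, randomised or not, satisfies the following, with suprema over $A\in\mathcal A(\Delta,\kappa)$.
\begin{enumerate}[itemsep=2pt]
\item[(i)] $\sup_A\Prob_A\{d_{\mathrm{val}}\ge c\epsilon^*\}\ge\delta$.
\item[(ii)] $\sup_A\Prob_A\{d_{\mathrm{vec}}\ge c\epsilon^*/\Delta\}\ge\delta$.
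\item[(iii)] If $M\le N/6$, then $\sup_A\Prob_A\{d_{\mathrm{vec}}\ge c\}\ge4/5$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) match the two rates of Theorem~\ref{thm:main} for circular weights. Parts (ii) and (iii) match the two terms of \eqref{eq:threshold} at fixed $\delta$. Thus, at fixed confidence, the number of samples needed to recover all modes to a small constant accuracy has exact order
\[
N+\frac{\kappa^2\sigma_0^2\log N}{\Delta^2}.
\]

\begin{proof}
\emph{A testing bound.} We use a standard form of Fano's argument \cite{birge}. Let $n=\lfloor N/3\rfloor$. Suppose that $A_0,\dots,A_n$ lie in the class, are pairwise at distance at least $2r$ in the chosen loss, and satisfy
\begin{equation}
\label{eq:kl}
\mathrm{KL}(\Prob_{A_j}\,\|\,\Prob_{A_0})=\frac{M\|A_j-A_0\|_F^2}{2\sigma_0^2}\le\frac18\log\frac n\delta .
\end{equation}
The events $\mathcal E_j$ that the estimate is at distance less than $r$ from the target of $A_j$ are disjoint. Suppose $\Prob_{A_j}(\mathcal E_j)>1-\delta$ for all $j$. Then $\Prob_{A_0}(\mathcal E_j)\le\delta/n$ for some $j\ge1$. By data processing, the divergence in \eqref{eq:kl} is at least $(1-\delta)\log(n/\delta)-\log2\ge\frac14\log(n/\delta)$, a contradiction. So under some $A_j$, the loss is at least $r$ with probability at least $\delta$. Note also that $\log(N/\delta)\le3\log(n/\delta)$.

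\emph{The hypotheses.} Put $b=\kappa/4$, $\Theta=\diag(1,1/b,1)$ and
\[
\Phi(\alpha_1,\alpha_2)=\begin{pmatrix}0&1&0\\ \alpha_1&1&\alpha_2\\0&0&-1\end{pmatrix},\qquad
\alpha=\min\Bigl\{\frac1{10},\ \frac{b\sigma_0}{4\Delta}\sqrt{\frac{\log(n/\delta)}M}\Bigr\}.
\]
Then $\alpha\ge c\epsilon^*/\Delta$. Let $A_0$ be block diagonal, with blocks $2\Delta\bigl(4jI+\Theta\Phi(0,0)\Theta^{-1}\bigr)$ for $1\le j\le n$. Fill any remaining diagonal entries with $8\Delta(n+1)$ and $8\Delta(n+2)$. Obtain $A_j$ by replacing $\Phi(0,0)$ in block $j$ with $\Phi(\alpha,0)$ for part (i), and with $\Phi(0,\alpha)$ for part (ii). In both cases $\|A_j-A_0\|_F=2\Delta\alpha/b$, which gives \eqref{eq:kl}.

Let $\mu\in[\alpha/2,\alpha]$ solve $\mu(1+\mu)=\alpha$. The matrices $\Phi(\alpha,0)$ and $\Phi(0,\alpha)$ have eigenvalues $(-\mu,1+\mu,-1)$ and $(0,1,-1)$, with respective eigenvector matrices
\[
\begin{pmatrix}1&1&0\\-\mu&1+\mu&0\\0&0&1\end{pmatrix}
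\qquad\text{and}\qquad
\begin{pmatrix}1&1&\alpha/2\\0&1&-\alpha/2\\0&0&1\end{pmatrix}.
\]
At $\alpha=0$ their singular values are $1$ and $(\sqrt5\pm1)/2$. For $\alpha\le1/10$ the singular values move by at most $\sqrt2/10$, so they lie in $[0.47,1.77]$. After multiplication on the left by $\Theta$, they lie in $[0.47/b,1.77]$. Each $A_j$ therefore has an eigenvector matrix with condition number at most $4b=\kappa$. Its eigenvalues are at least $\Delta$ apart, so it lies in the class.

\emph{Proof of (i).} For $j\ge1$, the eigenvalue $2\Delta(4j-\mu)$ of $A_j$ is at distance $2\Delta\mu\ge\Delta\alpha$ from the spectrum of every other hypothesis. Take $r=\Delta\alpha/2$.

\emph{Proof of (ii).} For $j\ge1$, the matrix $A_j$ has an eigenvector supported on block $j$ and proportional to $(\alpha/2,-\alpha/(2b),1)$. After normalisation, its first and third entries are at least $\alpha/3$. Each eigenvector of any other hypothesis vanishes in at least one of these two coordinates. Take $r=\alpha/6$.

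\emph{Proof of (iii).} Now let $n=\lfloor N/2\rfloor$, so that $M\le n/2$. Let $Z\in\R^{n\times n}$ have independent $\mathcal N(0,1/(400n))$ entries, independent of the design and the noise. Put
\[
A=V\diag(\Delta,2\Delta,\dots,N\Delta)V^{-1},\qquad V=\begin{pmatrix}I&Z\\0&I\end{pmatrix},
\]
appending a diagonal entry $1$ to $V$ if $N$ is odd. The standard Gaussian bound \cite[\S7.3]{vershynin} gives $\E\|Z\|\le1/10$. So $\|Z\|\le1$ with probability at least $9/10$, and then $A\in\mathcal A(\Delta,\kappa)$.

The matrix $A$ is affine in $Z$, and only its first $n$ rows depend on $Z$. Given the design, the data therefore depend on $Z$ only through its orthogonal projection onto a subspace of dimension at most $nM\le n^2/2$. The complementary projection is an isotropic Gaussian vector of dimension at least $n^2/2$, conditionally independent of the data. A ball of given radius has the largest Gaussian measure when it is centred (Anderson's inequality). The lower tail of the chi-squared law then shows that every estimator $\hat Z$ has $\|\hat Z-Z\|_F^2\ge c'n$ with probability at least $9/10$, for a universal $c'>0$.

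Given a list of estimated eigenvectors and $j\le n$, select the vector whose coordinate $n+j$ has the largest modulus. Divide it by that coordinate, and take the real part of its first $n$ entries as $\hat Ze_j$ (set $\hat Ze_j=0$ if the coordinate vanishes). Suppose $\|Z\|\le1$. The true unit eigenvector proportional to $(Ze_j,e_j)$ has modulus at least $1/\sqrt2$ in coordinate $n+j$, and all the other true eigenvectors vanish there. Hence $d_{\mathrm{vec}}<c\le1/4$ implies $\|\hat Z-Z\|_F^2\le Cc^2n$. For small $c$ this is less than $c'n$. So with probability at least $4/5$, both $A\in\mathcal A(\Delta,\kappa)$ and $d_{\mathrm{vec}}\ge c$. Averaging over $Z$ gives (iii).
\end{proof}

\subsection{Unweighted EDMDc does not reach the threshold}

The term $\sqrt N/(M\Delta)$ in the unit-weight bound is a property of the estimator. Consider the bilinear system
\begin{equation}
\label{eq:bilinear}
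F(x,u)=(A+\sigma_0uI)x,\qquad\Psi(x)=x,
\end{equation}
where $x\sim\mathcal N(0,I_N)$ and $u$ is an independent uniform sign. The dictionary is exactly Koopman-invariant. In \eqref{eq:model} we have $G=I$, $B=0$ and $\varepsilon=\sigma_0ux$, so again $K\asymp1$ and $\tau\asymp\sigma_0$.

\begin{proposition}[The bias of EDMDc]
\label{prop:bias}
For every $N\ge2$ and $\Delta>0$ there is a real normal matrix $A$ with $\Delta$-separated spectrum and $\|A\|\le202\Delta\sqrt N$ that has the following property. If $M\ge C(N+\sigma_0^2/\Delta^2)$, then unit-weight EDMDc for \eqref{eq:bilinear} satisfies
\[
\Prob\Bigl\{d_{\mathrm{val}}\ge c\,\frac{\sigma_0^2\sqrt N}{M\Delta}\Bigr\}\ge\frac25 .
\]
\end{proposition}

\begin{proof}
Put $a=200\Delta\sqrt N$. Choose $N-1$ points of the lattice $a+\Delta(\mathbb Z+\mathrm i\mathbb Z)$ that lie within distance $2\Delta\sqrt N$ of $a$ and form a set closed under conjugation. Let $A'$ be a real normal matrix with this spectrum, so that $\|A'-aI\|\le a/100$. Put $A=0\oplus A'$.

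Let $S=M^{-1}\sum_i\varepsilon_iz_i^\top$ and $H=M^{-1}\sum_iz_iz_i^\top$. Then $E=\hat A-A=SH^{-1}\iota$. The matrix $S\iota=\sigma_0M^{-1}\sum_iu_ix_ix_i^\top$ is symmetric. Let $\xi\in\R^{N-1}$ be its first column with the first entry removed. Given the $u_i$ and the first coordinates $x_{i1}$, the vector $\xi$ is centred Gaussian with covariance $\sigma_0^2M^{-2}\sum_ix_{i1}^2\,I$. This fact and Lemma~\ref{lem:conc}(b) show that, for suitable universal constants, the event
\[
\mathcal G=\Bigl\{\|S\|\le C_1\sigma_0\sqrt{N/M},\quad\|H-I\|\le C_1\sqrt{N/M},\quad\|\xi\|\ge c_1\sigma_0\sqrt{N/M}\Bigr\}
\]
has probability at least $4/5$. On $\mathcal G$, the hypothesis on $M$ gives $\|E\|\le a/100$ and $\|E-S\iota\|\le\|\xi\|/10$.

By the Bauer--Fike theorem and continuity, $\hat A$ then has exactly one eigenvalue $\hat\lambda$ of modulus at most $a/100$, and its other eigenvalues have larger modulus. Since $0$ is an eigenvalue of $A$, we get $d_{\mathrm{val}}\ge|\hat\lambda|$. Partition $E$ conformally with $A$. The Schur complement equation is
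\[
\hat\lambda=E_{11}-E_{12}\,(A'+E_{22}-\hat\lambda I)^{-1}E_{21}.
\]
The inverse equals $a^{-1}(I+Y)$ with $\|Y\|\le0.04$. Both $E_{12}^\top$ and $E_{21}$ are within $\|\xi\|/10$ of $\xi$. Hence, on $\mathcal G$,
\[
\re\hat\lambda\le E_{11}-\frac{\|\xi\|^2}{2a}\le E_{11}-c\,\frac{\sigma_0^2\sqrt N}{M\Delta}.
\]

Finally, reverse the signs of all the $u_i$. With $\Pi=\diag(I_N,-1)$, this sends $S$ to $-S\Pi$, $H$ to $\Pi H\Pi$, and $E$ to $-E$. It preserves both the law of the sample and the event $\mathcal G$. Therefore $\Prob(\mathcal G\cap\{E_{11}\le0\})\ge2/5$, which proves the claim.
\end{proof}

For example, take $\sigma_0=1$ and $\Delta=N^{-1/2}$, so that $A$ is bounded. Circular weights resolve every eigenvalue to a fraction of the gap from $O(N\log N)$ samples. At that sample size, with probability at least $2/5$, the error of EDMDc exceeds the gap by a factor of order $\sqrt N/\log N$.

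\section{Discussion}
\label{sec:discussion}

The factor $\sqrt N$ in \cite{dhor} is the cost of estimating the whole matrix. A single mode sees the other eigenvalues through $\Gamma_{k,2}$, which is at most logarithmic in $N$ for a separated planar spectrum. Ordinary least squares also carries a bias governed by $\Gamma_{k,1}$, which can grow like $\sqrt N$. Circular weights remove this second contribution.

The results have several limitations. They assume independent sub-Gaussian samples, whereas tokens from one document are dependent. They need a gap around the eigenvalue being estimated, so they do not replace the gap-free theorem of \cite{dhor}. When the dictionary is not invariant, the estimand is the population least-squares matrix, and its distance from a true Koopman restriction is a separate error. The circular estimator is randomised, and its spectrum need not be closed under conjugation when the data are real. Our lower bounds use a well-conditioned design and do not address the dependence on $K$. The constants are not optimised and we report no experiments, so we make no claim about the gain at small dictionary sizes.

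It would be useful to know whether the threshold \eqref{eq:threshold} persists under finitely many moments, or when the data come from a single mixing trajectory.

\section{Conclusion}

A separated Koopman spectrum is identifiable at the rate $\kappa\tau\sqrt{\log N/M}$, and its modes at that rate divided by the gap. Both guarantees begin as soon as the regression is well conditioned and this error bar falls below a fixed fraction of the gap. In the Gaussian model, no estimator improves either rate or the threshold by more than a constant factor.

\end{document}
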